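\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{bigthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\code}{\operatorname{code}}
\newcommand{\link}{\operatorname{link}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sm}{\setminus}
\newcommand{\eps}{\varepsilon}
\newcommand{\od}{\stackrel{\mbox{\tiny def}}{=}}

\title{Shelling the Polar Complex by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Itskov, Kunin and Rosen proved that every stable hyperplane code has a shellable polar complex. We give a short proof that sorts the codewords by the minimum of a least squares penalty. It uses no induction and no perturbation of the arrangement, and the resulting shelling extends to the whole boundary of the cross-polytope. We also give a short proof of their theorem that shellability excludes weak bitflip, sphere link and chamber obstructions, and show that it excludes strong bitflip obstructions too.
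\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A layer of $n$ threshold neurons responds to an input with a \emph{codeword}, the subset of $[n]\od\{1,\dots,n\}$ formed by the neurons that fire. As the input ranges over an open convex set, these subsets make up a \emph{hyperplane code} \cite{GI}. Itskov, Kunin and Rosen \cite{IKR} attached to each code a simplicial complex, its \emph{polar complex}, and proved it shellable when the code comes from a \emph{stable} arrangement of hyperplanes. They first sweep a generic hyperplane across $\R^d$, inducting on $d$. They then reduce a general input set to this case by approximating it with a polytope, perturbing all the hyperplanes, and passing to a link. A second proof can be assembled from the theory of lopsided sets \cite{Lawrence}, where sweeping was used earlier in \cite{RR}. Extending work of Hall \cite{Hall}, Knauer and Marc \cite[Proposition 5.5]{KM} put the walls of a polyhedral input set in general position and repeatedly push one inward. This yields a ``corner peeling,'' which becomes a shelling by the results of Chalopin, Chepoi, Moran and Warmuth \cite[Propositions 4.1 and 4.3]{CCMW}. Both proofs must first modify the realization so that a moving hyperplane passes the regions one at a time. Can a shelling be read off from the given hyperplanes directly?

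We show that it can. Charge each subset of $[n]$ the squared error by which an input fails to produce it, add a small strictly convex term, and sort the subsets by their least possible charge, breaking ties by size. The only fact needed from convexity is the first-order condition for a minimum. Quadratic penalties are a classical device in optimization. The closest use of such an idea that we know is by G\"artner and Schurr \cite{GS}, who obtain unique sink orientations of cubes from strictly convex approximations to a linear program; see also \cite{SW}.

Sections~\ref{S:background} and~\ref{S:obstructions} recall the definitions of \cite{IKR}. We state the two theorems in Section~\ref{S:main} and comment on them in Section~\ref{S:discussion}. The proofs, in Section~\ref{S:proofs}, rely on none of the cited results.

\section{Background}\label{S:background}

\subsection{Stable hyperplane codes}

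Let $X\subseteq\R^d$ be nonempty, open and convex. For $i\in[n]$, let $\ell_i(x)=w_i\cdot x-h_i$ with $w_i\neq0$, and let $H_i$ be the zero set of $\ell_i$. We write $\cH$ for this family of oriented hyperplanes.

\begin{defn}
The \emph{atom} of $\sigma\subseteq[n]$ is the set of $x\in X$ with $\{i\mid \ell_i(x)>0\}=\sigma$, and $\code(\cH,X)\subseteq 2^{[n]}$ consists of those $\sigma$ whose atom is nonempty. The arrangement $(\cH,X)$ is \emph{stable} if for every $x\in X$ the vectors $w_i$ with $\ell_i(x)=0$ are linearly independent. Its code is then a \emph{stable hyperplane code}.
\end{defn}

\noindent Equivalently, stability says that $\bigcap_{i\in\sigma}H_i$ has dimension $d-|\sigma|$ whenever it meets $X$, which is the form used in \cite{IKR}.

\subsection{The polar complex}

Take $2n$ vertices $1,\dots,n,\bar1,\dots,\bar n$, with the convention $\bar{\bar i}=i$. For $\sigma\subseteq[n]$ put $\Sigma(\sigma)\od\sigma\cup\{\bar i\mid i\in[n]\sm\sigma\}$.

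\begin{defn}
The \emph{polar complex} $\Gamma(\cC)$ of a code $\cC\subseteq2^{[n]}$ is the simplicial complex with facets $\Sigma(\sigma)$, $\sigma\in\cC$. Its faces without barred vertices form the complex $\Delta(\cC)$ of all subsets of codewords.
\end{defn}

Every polar complex lies in $\Gamma(2^{[n]})$, the boundary of the $n$-dimensional cross-polytope. The \emph{weight} of the facet $\Sigma(\sigma)$ is $|\sigma|$, its number of unbarred vertices. The \emph{support} of a face $T$ is $\underline T\od\{i\in[n]\mid i\in T\text{ or }\bar i\in T\}$.

\subsection{Bitflips}

For a facet $F$ of $\Gamma(2^{[n]})$ and $A\subseteq F$, let $F^A$ be the facet obtained by replacing each $v\in A$ with $\bar v$. We abbreviate $F^{\{v\}}$ to $F^v$. The only facets containing $F\sm\{v\}$ are $F$ and $F^v$.

A subset $g\subseteq[n]$ acts on codes by symmetric difference, $g\cdot\cC\od\{\sigma\mathbin{\triangle}g\mid\sigma\in\cC\}$. Exchanging $i$ and $\bar i$ for all $i\in g$ is an isomorphism from $\Gamma(\cC)$ to $\Gamma(g\cdot\cC)$.

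\section{Obstructions for hyperplane codes}\label{S:obstructions}

The notions in this section are needed only for Theorem~\ref{T:obstructions}. The \emph{link} of a face $T$ of a complex $\Delta$ is $\link_T\Delta\od\{G\mid G\cap T=\varnothing,\ G\cup T\in\Delta\}$. Faces $\alpha\subsetneq\beta$ form a \emph{free pair} if $\beta$ is the only facet containing $\alpha$, and the corresponding \emph{collapse} deletes all faces containing $\alpha$. We allow $\alpha=\varnothing$. A complex is \emph{collapsible} if a sequence of collapses turns it into the void complex, which has no faces.

\begin{defn}
A \emph{strong bitflip local obstruction} of $\cC$ is a pair $(g,\tau)$ with $\tau\in\Delta(g\cdot\cC)$ and $\tau\notin g\cdot\cC$, such that $\link_\tau\Delta(g\cdot\cC)$ is not collapsible. If this link is not even contractible, the pair is also called a \emph{weak} bitflip local obstruction.
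\end{defn}

\begin{defn}
A \emph{sphere link obstruction} of $\cC$ is a non-maximal face $T\in\Gamma(\cC)$ whose link is not collapsible and differs from $\Gamma(2^{[n]\sm\underline T})$.
\end{defn}

\begin{defn}
A \emph{chamber} of $\sigma\subseteq[n]$ is a face $T\in\Gamma(\cC)$ with $\underline T=[n]\sm\sigma$ and $\link_T\Gamma(\cC)=\Gamma(2^\sigma)$. A \emph{chamber obstruction} of $\cC$ is a set $\sigma$ that has two distinct chambers and is maximal among the sets that have a chamber.
\end{defn}

\section{The main results}\label{S:main}

\begin{defn}\label{D:shelling}
A total order $\prec$ on the facets of a pure $(n-1)$-dimensional complex is a \emph{shelling order} if, for each facet $F$ but the first, the subsets of $F$ that lie in earlier facets form a pure complex of dimension $n-2$. A complex with such an order is \emph{shellable}.
\end{defn}

The first theorem is \cite[Theorem 4]{IKR}, with the added conclusion that the shelling extends.

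\begin{bigthm}\label{T:shelling}
If $\cC\subseteq2^{[n]}$ is a stable hyperplane code, then $\Gamma(\cC)$ is shellable. Moreover, some shelling order of $\Gamma(2^{[n]})$ lists the facets of $\Gamma(\cC)$ first.
\end{bigthm}

The second is \cite[Theorem 5]{IKR}, with ``weak'' improved to ``strong'' in the first part.

\begin{bigthm}\label{T:obstructions}
If $\cC\subseteq2^{[n]}$ is any code with shellable polar complex, then $\cC$ has
\begin{enumerate}[label={\arabic*.},leftmargin=*]
\item no strong (hence no weak) bitflip local obstructions,
\item no sphere link obstructions, and
\item no chamber obstructions.
\end{enumerate}
\end{bigthm}

\section{Discussion}\label{S:discussion}

A sweep minimizes one linear function over the closure of each atom. Several atoms may share the minimum, and the minimum may escape to infinity or to the boundary of $X$. The preparatory steps of the earlier proofs deal with these possibilities. We instead minimize a different function for each codeword over one fixed compact set. Only one property of the minimizer is used, and it holds on the boundary of that set just as in the interior. Ties are settled by weight, which by itself is a standard way to shell the cross-polytope (see, e.g., \cite[Lemma 3.10]{Lienkaemper}). Stability is used once, to tell codewords from non-codewords. We do not recover the corner peelings that \cite{KM} provides for arrangements that are not stable.

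Two questions are raised in \cite[Section 5]{IKR}. One is whether a code with shellable polar complex can have a strong bitflip local obstruction. By Theorem~\ref{T:obstructions} it cannot, so all three necessary conditions in \cite[Theorems 1--3]{IKR} follow from shellability.

The other is whether shellability characterizes stable hyperplane codes. An example of Hall shows that it does not. There is a shelling of a proper subcomplex $\Gamma(\cC)$ of $\Gamma(2^{[12]})$ to which no further facet can be appended (\cite{Hall}; see \cite[Section 4.1]{CCMW}). Whether a facet can be appended depends on the set of earlier facets and not on their order. By the second assertion of Theorem~\ref{T:shelling}, this $\cC$ is not a stable hyperplane code.

\section{Proofs of Theorem~\ref{T:shelling} and Theorem~\ref{T:obstructions}}\label{S:proofs}

Both proofs use the usual description of a shelling by its minimal new faces, which for polar complexes reads as follows.

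\begin{lem}\label{L:criterion}
A total order $\prec$ on the facets of $\Gamma(\cC)$ is a shelling order if and only if each facet $F$ has a subset $r(F)$ such that
\begin{enumerate}[label={\upshape(S\arabic*)}]
\item for every $v\in r(F)$, the facet $F^v$ belongs to $\Gamma(\cC)$ and precedes $F$;
\item no facet preceding $F$ contains $r(F)$.
\end{enumerate}
In that case, a subset of $F$ lies in no earlier facet exactly when it contains $r(F)$.
\end{lem}

\begin{proof}
Definition~\ref{D:shelling} asks that the subsets of $F$ lying in earlier facets be generated by the faces $F\sm\{v\}$, with $v$ ranging over some set $r(F)$, which is empty only for the first facet. Condition (S1) says that each of these faces lies in an earlier facet. Condition (S2) says that the remaining subsets of $F$, those containing $r(F)$, do not.
\end{proof}

\subsection{Shellability}

Assign to each vertex $v$ a half-space $U_v\subseteq\R^d$ and a penalty $p_v\colon\R^d\to\R$ by
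\begin{align*}
U_i&\od\{\ell_i>0\}, & p_i&\od\max(0,-\ell_i)^2,\\
U_{\bar i}&\od\{\ell_i\le0\}, & p_{\bar i}&\od\max(0,\ell_i)^2.
\end{align*}
Thus $U_v$ and $U_{\bar v}$ are complementary. Each $p_v$ is nonnegative, convex and differentiable, and both $p_v$ and its gradient vanish on $U_v$. Furthermore,
\begin{equation}\label{eq:barred}
\text{if $v$ is barred and $x\notin U_v$, then } p_v(x)>0.
\end{equation}
For a face $F$ of $\Gamma(2^{[n]})$, let $p_F\od\sum_{v\in F}p_v$. Given a nonempty compact convex set $K\subseteq\R^d$ and $\eps>0$, put
\[
f_F(x)\od\eps\|x\|^2+p_F(x),\qquad m(F)\od\min_{x\in K}f_F(x).
\]
Since $f_F$ is strictly convex, the minimum is attained at a unique point $x_F\in K$.

\begin{lem}\label{L:order}
Order the facets of $\Gamma(2^{[n]})$ by increasing $m$, breaking ties by increasing weight and any remaining ties arbitrarily. This is a shelling order, with
\[ r(F)=\{v\in F\mid x_F\notin U_v\}. \]
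\end{lem}

\begin{proof}
Fix a facet $F$, and write $x=x_F$ and $R=r(F)$.

(S1) Let $v\in R$. Then $x\in U_{\bar v}$, so
\[ m(F^v)\le f_{F^v}(x)=m(F)-p_v(x)\le m(F). \]
If $v$ is barred, the last inequality is strict by \eqref{eq:barred}. If $v$ is unbarred, $F^v$ has smaller weight than $F$. In both cases $F^v\prec F$.

(S2) A differentiable convex function $f$ attains its minimum over $K$ at $x$ if and only if $\nabla f(x)\cdot(y-x)\ge0$ for all $y\in K$. The functions $f_R$ and $f_F$ have the same value and the same gradient at $x$, because $x\in U_v$ for all $v\in F\sm R$. Hence $x$ is also the unique minimizer of $f_R$ on $K$. For any facet $G\neq F$ containing $R$, it follows that
\[ m(G)=f_G(x_G)\ge f_R(x_G)\ge f_R(x)=m(F). \]
If $m(G)>m(F)$, then $F\prec G$. Otherwise $x_G=x$ and $p_v(x)=0$ for all $v\in G\sm R$. Each $v\in G\sm F$ has $\bar v\in F\sm R$, so $x\notin U_v$, and \eqref{eq:barred} forces $v$ to be unbarred. Thus $G$ has larger weight than $F$, and again $F\prec G$.
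\end{proof}

It remains to choose $K$ and $\eps$ so that the codewords come first. The appeal to stability below is the same as in \cite[Lemma 2.4]{IKR}.

\begin{proof}[Proof of Theorem~\ref{T:shelling}]
Let $\cC=\code(\cH,X)$ with $(\cH,X)$ stable. Pick any point in each nonempty atom, and let $K\subseteq X$ be the convex hull of these points. Consider a facet $F=\Sigma(\sigma)$ of $\Gamma(2^{[n]})$.

If $\sigma\in\cC$, then $p_F$ vanishes at the point picked for $\sigma$, so $m(F)\le\eps\max_K\|x\|^2$.

If $\sigma\notin\cC$, then $p_F$ has no zero in $X$. Indeed, at such a zero $x$ we would have $\ell_i(x)\ge0$ for $i\in\sigma$ and $\ell_i(x)\le0$ for $i\notin\sigma$. By stability there is a vector $u$ such that, whenever $\ell_i(x)=0$, the number $w_i\cdot u$ is $1$ if $i\in\sigma$ and $-1$ if not. For small $t>0$ the point $x+tu$ would then lie in the atom of $\sigma$, which is empty. Therefore $m(F)\ge\min_Kp_F>0$, a bound independent of $\eps$.

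For small $\eps$, then, the shelling order of Lemma~\ref{L:order} lists the facets of $\Gamma(\cC)$ first. By Definition~\ref{D:shelling}, this initial segment is a shelling order of $\Gamma(\cC)$.
\end{proof}

\begin{ex}
Let $X=\R$, $\ell_1(x)=x$ and $\ell_2(x)=x-1$. Writing sets without braces, $\cC=\{\varnothing,1,12\}$. For $K=[0,2]$ the order is
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
F & \bar1\bar2 & 1\bar2 & 12 & \bar12\\ \hline
x_F & 0 & 0 & \frac1{1+\eps} & \frac1{2+\eps}\\
m(F) & 0 & 0 & \frac{\eps}{1+\eps} & \frac{1+\eps}{2+\eps}\\
r(F) & \varnothing & 1 & 2 & \bar12
\end{array}
\]
Weight separates the first two facets. The first three shell the path $\Gamma(\cC)$, and the fourth closes it up to a square.
\end{ex}

\subsection{Obstructions following from shellability}

Now let $\cC$ be any code with shellable polar complex. Fix a shelling order $\prec$ of $\Gamma(\cC)$ and sets $r(F)$ as in Lemma~\ref{L:criterion}. The next lemma is known in the language of corner peelings \cite[Propositions 4.1 and 4.3]{CCMW}; we give a direct proof.

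\begin{lem}\label{L:cube}
If $F$ is a facet of $\Gamma(\cC)$ and $A\subseteq r(F)$, then $F^A\in\Gamma(\cC)$.
\end{lem}

\begin{proof}
We induct on $|A|$, for all $F$ at once; the case $A=\varnothing$ is trivial. By (S1), the facets $F^v$ with $v\in A$ belong to $\Gamma(\cC)$ and precede $F$. Let $G=F^v$ be the latest of them. For $u\in A\sm\{v\}$ we have $F^u\prec G$, so by (S2) the set $r(G)$ meets $G\sm F^u=\{u,\bar v\}$. But $\bar v\notin r(G)$ by (S1), since $G^{\bar v}=F$ comes after $G$. Hence $A\sm\{v\}\subseteq r(G)$, and $F^A=G^{A\sm\{v\}}$ lies in $\Gamma(\cC)$ by induction.
\end{proof}

Next we collapse along the shelling in reverse. This familiar argument is used in \cite[Lemma 7.5]{IKR} for the whole complex. We apply it to induced subcomplexes of links.

\begin{lem}\label{L:collapse}
Let $T\in\Gamma(\cC)$, and let $W$ be a set of vertices disjoint from $T$. If
\[ L\od\{G\subseteq W\mid G\cup T\in\Gamma(\cC)\} \]
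is not collapsible, then some facet $F\supseteq T$ of $\Gamma(\cC)$ satisfies $F\cap W\subseteq r(F)$.
\end{lem}

\begin{proof}
Let $F_1\prec\dots\prec F_k$ be the facets containing $T$, and let $L_j$ be the complex generated by $F_1\cap W,\dots,F_j\cap W$. Then $L_0$ is void and $L_k=L$. A set $G\subseteq F_j\cap W$ is missing from $L_{j-1}$ exactly when $G\cup T$ lies in no facet before $F_j$. By Lemma~\ref{L:criterion},
\[ L_j\sm L_{j-1}=\{G\mid r(F_j)\sm T\subseteq G\subseteq F_j\cap W\}. \]
Suppose no facet has the stated property. Then the two ends of this interval are distinct for every $j$. So either the interval is empty and $L_j=L_{j-1}$, or its ends form a free pair of $L_j$ whose collapse leaves $L_{j-1}$. Hence $L$ is collapsible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:obstructions}.1]
Since $\Gamma(g\cdot\cC)\cong\Gamma(\cC)$ is shellable for every $g$, it suffices to treat $g=\varnothing$. Suppose $\tau\in\Delta(\cC)$ and $\link_\tau\Delta(\cC)$ is not collapsible. This link is the complex $L$ of Lemma~\ref{L:collapse} for $T=\tau$ and $W=[n]\sm\tau$. So some facet $F\supseteq\tau$ has $F\cap W\subseteq r(F)$. By Lemma~\ref{L:cube}, $\Sigma(\tau)=F^{F\cap W}$ belongs to $\Gamma(\cC)$, that is, $\tau\in\cC$.
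\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:obstructions}.2]
Suppose $\link_T\Gamma(\cC)$ is not collapsible. Lemma~\ref{L:collapse}, with $W$ the set of all vertices outside $T$, gives a facet $F\supseteq T$ with $F\sm T\subseteq r(F)$. By Lemma~\ref{L:cube}, every facet of $\Gamma(2^{[n]})$ containing $T$ belongs to $\Gamma(\cC)$. Thus the link equals $\Gamma(2^{[n]\sm\underline T})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:obstructions}.3]
Let $T_1\neq T_2$ be chambers of $\sigma$. Let $F$ be the last facet of $\Gamma(\cC)$ containing one of them, say $T_1$, and put $B=F\sm T_1$. For $v\in B$, the facet $F^v$ lies in $\Gamma(\cC)$ and contains $T_1$, so it precedes $F$. By (S2), $B\subseteq r(F)$. Likewise $B\cup T_2$ is a facet of $\Gamma(\cC)$ preceding $F$, so (S2) gives $r(F)\neq B$. The support of $r(F)$ therefore strictly contains $\underline B=\sigma$, and by Lemma~\ref{L:cube} it has the chamber $F\sm r(F)$. Hence $\sigma$ is not maximal among the sets that have a chamber.
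\end{proof}

\end{document}
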